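# A Sharp Sample Threshold for One Round of Semi-Definite Underestimation on Randomly Sampled Funnels

Claude

*Autonomous unpublished manuscript*

**Abstract—** Semi-Definite programming-based Underestimation (SDU) fits the tightest convex quadratic below a sample of local minima of an energy function on $\mathbb R^n$. Its convergence analysis asks for $N=(n+1)(n+2)/2$ *tight* minima, that is, minima lying on the quadratic envelope of the funnel. We determine how many are needed when the sample also contains higher minima.

Suppose that the positions are i.i.d. with a density bounded by a constant times the uniform density on a box, and that each minimum is tight independently with a fixed probability $p\in(0,1)$. As $n\to\infty$, one round of SDU has a sharp recovery threshold at $N/\Phi(t_p)$ tight minima. Here $\Phi$ is the distribution function of a standard normal $g$, and $t_p$ solves $(1-p)t=p\,\mathbf E(g-t)_+$. The threshold tends to $2N$ as $p\to0$. No choice of positions and objective weights made independently of the tight set lowers it below $(2-p)N$.

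The proof rests on a universality theorem for random matrices with dependent entries within each row. That theorem also gives the sharp threshold $2D$ for the convex hull of samples from any log-concave density on $\mathbb R^D$ to contain the mean.

**Index Terms—** Semi-definite programming, underestimation, phase transitions, universality, random polytopes.

## I. Introduction

Binding energies in protein docking have very many local minima, arranged along a funnel. Underestimation methods sample these minima, fit a convex quadratic below them, and search near its minimizer. The CGU method [1] uses diagonal quadratics. The SDU method of Paschalidis, Shen, Vakili and Vajda [2] uses all convex quadratics; see also [3]. Each sample costs a local minimization, so the number of samples largely determines the running time.

The analysis in [2] assumes that the minima lie on or above a quadratic $\tilde U$. Proposition V.1 there recovers $\tilde U$ by interpolation from $N$ tight minima. The proof of Theorem V.2 there uses the same count for samples that contain other minima as well. Those other minima, however, enter the objective and can pull the fit away from $\tilde U$.

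We quantify this effect for one solution of the underestimation program, when each minimum is tight independently with a fixed probability $p$.

1. For arbitrary positions and weights, fixed independently of the tight set, $(2-p-o(1))N$ tight minima are necessary for $\tilde U$ to be the unique solution (Theorem III.1).
2. For i.i.d. positions with a density bounded relative to the uniform or Gaussian law, the threshold as $n\to\infty$ is exactly $N/\Phi(t_p)$ (Theorem V.2). Above it, recovery is stable. Below it, the error is at least of the order of the smallest non-tight gap, unless $\tilde U$ is closer than that to being nonconvex.

Both counts tend to $2N$ as $p\to0$. When tight minima are rare, uniform sampling is therefore asymptotically optimal among such designs.

The threshold curve is the one found by Donoho and Tanner [4] for nonnegative sparse recovery with Gaussian matrices. The universality results [5], [6] for such curves assume independent entries. Our matrix has about $n^2/2$ entries per row, generated by only $n$ variables.

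The equivalence principle of [7] requires approximately Gaussian projections over the parameter set, which fails for low-rank quadratics. This difficulty also arises in ellipsoid fitting, a different feasibility problem, whose threshold was proved in an approximate form in [8] and exactly in [9], [10]. For the related problem of capturing the mean in a random convex hull, [11] determines the sample size up to a factor that depends on the Tukey depth.

To our knowledge, the sharp thresholds proved here are new. They come from Theorem IV.3, which assumes neither independent coordinates nor Gaussian projections. Its main hypothesis is concentration of quadratic forms, of the kind used for the Marchenko–Pastur law [12].

Sec. II gives the model and the tools. Sec. III proves the bound for arbitrary designs, Sec. IV proves universality, and Sec. V derives the threshold. Sec. VI treats random convex hulls, and Sec. VII concludes.

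**Notational Conventions:** A prime denotes transposition and a dot a scalar derivative. The vector of ones is $\mathbf e$, and $y_\pm=\max(\pm y,0)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line and never depend on the dimension. "With high probability" (w.h.p.) means with probability tending to one.

## II. Preliminaries and Background

### A. The model

We observe positions $\phi^1,\dots,\phi^K\in\mathbb R^n$ and energies $f_i=\tilde U(\phi^i)+\Delta_i$. Here $\tilde U$ is a convex quadratic and the *gaps* $\Delta_i$ are nonnegative. SDU solves

$$
\min\ \sum_{i=1}^K\big(f_i-U(\phi^i)\big)\quad\text{s.t.}\quad U(\phi^i)\le f_i\ \ \forall i,\qquad U\text{ a convex quadratic}. \tag{1}
$$

The *tight set* $T$ contains each index independently with probability $p\in(0,1)$, independently of the positions. In the *exact case*, $\Delta_i=0$ on $T$ and $\Delta_i>0$ off $T$.

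Exact contact is an idealization. A differentiable energy lying above $\tilde U$ can touch it at an interior local minimum only where $\nabla\tilde U=0$. Theorem V.2 therefore allows arbitrary gaps on $T$.

**Assumption S.** *The positions are i.i.d. with law $\nu\le\kappa\nu_0$. Here $\kappa$ is a constant, and $\nu_0$ is either uniform on a box or a nondegenerate Gaussian.*

This covers the biased density of [2], proportional to $U_{\max}-U$ on a box, for any fixed nonconstant convex quadratic $U$. Indeed, let $v_0$ be the value of $U_{\max}-U$ at the center. Concavity bounds the function by $2v_0$, and nonnegativity at the vertices makes its mean at least $2v_0/3$. So $\kappa=3$ suffices.

Put $D=N-1$. Choose $a(\phi)\in\mathbb R^D$ so that $1$ and the coordinates of $a$ form an orthonormal basis of the quadratics in $L^2(\nu)$. Let $A$ have rows $a_i'=a(\phi^i)'$, and let $\tilde A=[\mathbf e\ \ A]$. A quadratic $q$ with coefficients $z=(z_0,\theta)$ has sample values $\tilde Az$ and $L^2(\nu)$ norm $\|q\|_\nu=\|z\|$.

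We will use only the following properties of the rows, as $D\to\infty$.

**Assumption R.** *The vector $a\in\mathbb R^D$ has mean zero and covariance $I$, and:*

1. *$\mathbf E\exp(|u'a|/L)\le2$ for all unit vectors $u$, with $L$ constant;*
2. *$\operatorname{Var}(a'Ma)\le\epsilon_DD\|M\|_F^2$ for all matrices $M$, with $\epsilon_D\to0$;*
3. *$\mathbf P[\,|\|a\|^2/D-1|>\eta\,]=o(1/D)$ for each $\eta>0$.*

Standard Gaussian vectors satisfy Assumption R.

### B. Known results

We use the Efron–Stein, McDiarmid, Hanson–Wright, Paley–Zygmund and Vapnik–Chervonenkis (VC) inequalities in their textbook forms [13], [14]. We also use the following results.

**(F1) Polynomials** [15]. Under a log-concave law, a nonzero polynomial $P$ of degree at most four satisfies $\|P\|_{L^6}\le C\|P\|_{L^2}$ and $\mathbf P[|P|\le\tau\|P\|_{L^2}]\le C\tau^{1/4}$.

**(F2) Restricted isometry** [16]. Let $A$ have $K$ independent isotropic rows satisfying R1, and let $s\le\min(K,D)$. Outside an event of probability at most $Ce^{-c\sqrt s}+2\mathbf P[\max_i|\|a_i\|^2/D-1|\ge1/4]$, every unit vector $x$ with at most $s$ nonzero entries satisfies

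$$
\big|\|A'x\|^2/D-1\big|\le\tfrac14+C\sqrt{s/D}\,\log(3K\sqrt D/s^{3/2}).
$$

**(F3) Strong log-concavity** [17]. Under a density proportional to $e^{-H}$ with $\nabla^2H\succeq\rho I$, we have $\operatorname{Var}f\le\rho^{-1}\mathbf E\|\nabla f\|^2$. If $f$ is $b$-Lipschitz, then $\mathbf Ee^{f-\mathbf Ef}\le e^{b^2/(2\rho)}$.

**(F4) Convex Gaussian min-max theorem** [18]. Let $G,g,h$ have independent standard normal entries. Let $\theta,u$ range over compact convex sets, and let $\rho(\theta,u)$ be continuous and convex-concave. Set

$$
P=\min_\theta\max_u\,[u'G\theta+\rho],\qquad \tilde P=\min_\theta\max_u\,\big[\|\theta\|g'u+\|u\|h'\theta+\rho\big].
$$

Then $\mathbf P[P<v]\le2\mathbf P[\tilde P\le v]$ and $\mathbf P[P>v]\le2\mathbf P[\tilde P\ge v]$ for every $v$.

### C. Properties of the sample matrix

**Proposition II.1** *Assumption S implies Assumption R.*

*Proof:* After an affine change of variables, $\nu_0$ has i.i.d. symmetric subgaussian coordinates $x_j$ of variance one. Let $b$ list the functions $x_j$, the products $x_jx_k$ for $j<k$, and the normalized functions $x_j^2-1$. Under $\nu_0$ this vector is centered and isotropic, and it satisfies R1 by Hanson–Wright. Minkowski's inequality then gives $(\mathbf E_{\nu_0}\|Bb\|^4)^{1/2}\le C\|B\|_F^2$ for every matrix $B$.

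We may take $M$ symmetric. Let $b_{(j)}$ list the $n+1$ entries of $b$ involving $x_j$. Then $b'Mb$ is the sum of a term free of $x_j$ and a term $b_{(j)}'M_jb$, where $M_j$ consists of the corresponding rows of $M$ with some entries doubled. Each row occurs for at most two values of $j$. By Efron–Stein and Cauchy–Schwarz,

$$
\operatorname{Var}_{\nu_0}(b'Mb)\le\sum_j\mathbf E_{\nu_0}\big[\|b_{(j)}\|^2\|M_jb\|^2\big]\le Cn\|M\|_F^2. \tag{2}
$$

Let $\bar b$ and $\Sigma$ be the mean and covariance of $b$ under $\nu$. Since $\nu\le\kappa\nu_0$, we have $\|\bar b\|^2\le\kappa$ and $\Sigma\preceq\kappa I$. The small-ball bound in (F1), applied to $u'(b-\bar b)$, gives $\Sigma\succeq cI$.

Up to a rotation, $a=\Sigma^{-1/2}(b-\bar b)$. Thus $a$ satisfies R1, and it satisfies the bound (2) under both $\nu_0$ and $\nu$. Since $n=o(D)$, this proves R2.

Finally, $P=\|a\|^2-D$ has $\nu$-mean zero and $\nu_0$-variance at most $CnD$. Hence $(\mathbf E_{\nu_0}P)^2\le\kappa\operatorname{Var}_{\nu_0}P\le CnD$. By (F1), $\mathbf E_\nu P^6\le C(nD)^3$. Markov's inequality bounds the probability in R3 by $O(n^{-3})$. ■

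From now on, in asymptotic statements, $K/D\to\alpha\in(0,\infty)$.

**Lemma II.2** *For i.i.d. rows satisfying Assumption R, the following event $\mathscr E$ holds w.h.p.: $\max_i\|a_i\|^2\le2D$, $\|\tilde A\|\le C\sqrt D$, and*

$$
\|x\|\le C\big(\|x\|_1+\|A'x\|\big)/\sqrt D\qquad\forall x\in\mathbb R^K. \tag{3}
$$

*Proof:* Take $s=\lfloor cD\rfloor$ with $c$ small. By (F2) and R3, w.h.p. $D/2\le\|A'x\|^2\le2D$ for all $s$-sparse unit vectors. This bounds the row norms. Splitting the rows into boundedly many blocks of size at most $s$ bounds $\|\tilde A\|$.

Let $S$ index the $s$ entries of $x$ of largest magnitude. Then $\|x_{S^c}\|\le\|x\|_1/\sqrt s$ and $\sqrt{D/2}\,\|x_S\|\le\|A'x\|+\|A\|\|x_{S^c}\|$. These two inequalities give (3). ■

## III. A Lower Bound for Every Sampling Design

Our first result holds in every dimension and does not use Assumption S. Its use of the Upper Bound Theorem is in the spirit of Wagner and Welzl [19].

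**Theorem III.1** *Fix any $K$ positions, and give the terms in the objective of (1) any fixed positive weights. Consider the exact case with $\tilde U$ strictly convex. If $pK\le(2-p)(N-1)$, then*

$$
\mathbf P[\tilde U\text{ is the unique solution}]\le\exp\Big(-\frac1{2K}\Big(N-1-\frac{pK}{2-p}\Big)^2\Big).
$$

*Proof:* Let $b_i\in\mathbb R^{N-1}$ list the monomials of degrees one and two at $\phi^i$, and let $\bar b$ be their weighted average. Call $T$ *good* if $\bar b$ is interior to $\operatorname{conv}\{b_i:i\in T\}$.

If $T$ is not good, separation gives a nonzero quadratic $q$ that is nonpositive on $T$ and has nonnegative weighted sum. For small $\epsilon>0$, the function $\tilde U+\epsilon q$ is feasible and no worse than $\tilde U$. So it suffices to bound the probability that $T$ is good.

Suppose a good set exists. The polytope

$$
\mathscr P=\Big\{v\ge0:\ \sum_iv_i=1,\ \sum_iv_ib_i=\bar b\Big\}
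$$

then has dimension $d=K-N$ and at most $K$ facets. For good $T$, the face on which $v$ vanishes off $T$ has dimension $|T|-N$ and contains a point with support exactly $T$. Distinct good sets of size $K-k$ therefore give distinct faces of codimension $k$.

For $1\le k\le d$, the Upper Bound Theorem [20] bounds the number of these faces by the number of $k$-vertex proper faces of the cyclic polytope $\operatorname{conv}\{(i,i^2,\dots,i^d):1\le i\le K\}$.

For $S\subseteq\{1,\dots,K\}$, let $J(S)$ count the pairs of successive elements of $S$ whose difference is odd. Suppose $S^c$ is a proper face of the cyclic polytope. Then some polynomial of degree at most $d$ vanishes on $S^c$ and is positive on $S$. Between successive elements of $S$ it has an even number of roots, counted with multiplicity. Each even difference thus forces an extra root, so

$$
(K-|S|)+(|S|-1-J(S))\le K-N.
$$

That is, $J(S)\ge N-1$. The full index set also satisfies this inequality.

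For every size, then, there are no more good sets than sets with $J\ge N-1$. Sets of equal size are equally likely, so $\mathbf P[T\text{ good}]\le\mathbf P[J(T)\ge N-1]$.

Finally, $\mathbf EJ(T)\le Kp^2\sum_{j\ge0}(1-p)^{2j}=pK/(2-p)$. Adding or removing an index changes $J$ by at most two, so McDiarmid's inequality gives the claim. ■

For fixed $p$ and $\epsilon>0$, unique recovery thus has probability $e^{-\Omega(N)}$ whenever $pK\le(2-p-\epsilon)N$.

## IV. Comparing the Sample Matrix with a Gaussian Matrix

Fix $\lambda>0$ and a finite list of convex Lipschitz functions on $\mathbb R$. Assign one of them, $\ell_i$, to each row in a deterministic way, and set

$$
V(A)=\min_{\theta\in\mathbb R^D}\ \sum_{i=1}^K\ell_i(a_i'\theta)+\frac{\lambda D}2\|\theta\|^2. \tag{4}
$$

We compare $V(A)$ with its Gaussian counterpart by replacing rows in a smoothed minimum, a standard strategy (cf. [6]–[8]). The difficulty is that $a'\theta$ can be far from Gaussian for a fixed $\theta$. We show that the relevant random $\theta$ obeys a Poincaré-type inequality with constant $O(1/D)$, and that this forces Gaussian behavior. A related link between Poincaré inequalities and normal approximation appears in [21].

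### A. Two lemmas on the smoothed problem

In this subsection Assumption R holds, and the losses are also smooth and nonnegative. A *system* is a list of at most $K$ independent rows with their losses, each row being distributed as $a$ or as a standard Gaussian. Put $1_i=1\{\|a_i\|^2\le2D\}$ and

$$
H(\theta)=\sum_i1_i\,\ell_i(a_i'\theta)+\frac{\lambda D}2\|\theta\|^2.
$$

Fix $\beta>0$ and an integer $k$. Brackets $\langle\cdot\rangle$ average over $\Theta=(\theta^1,\dots,\theta^k)$, drawn independently from the density proportional to $e^{-\beta H}$. Brackets $\langle\cdot\rangle_i$ refer to the system without row $i$. Constants may depend on $\beta$ and $k$, and all estimates are uniform over systems.

Fact (F3) applies with $\rho=\beta\lambda D$. Integration by parts gives $\langle\theta'\nabla H\rangle=D/\beta$. Convexity gives $\theta'\nabla H\ge H(\theta)-H(0)\ge\lambda D\|\theta\|^2/2-CD$. Hence $\langle\|\theta\|^2\rangle\le C$ for every realization of the rows.

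**Lemma IV.1** *Let $F$ be a smooth deterministic vector-valued map with $\|\nabla F(\Theta)\|_F\le b(1+\|\Theta\|)$. Then*

$$
\mathbf E\|\langle F\rangle-\langle F\rangle_i\|^2\le Cb^2/D^2,\qquad \mathbf E\big\langle\|F-\mathbf E\langle F\rangle\|^2\big\rangle\le Cb^2/D.
$$

*Proof:* Fix all rows but the $i$th, and let $f$ be a real coordinate of $F$. By (F3), every smooth Lipschitz $w$ satisfies

$$
\operatorname{Cov}_i(f,w)^2\le(C/D)\operatorname{Var}_i(f)\,\langle\|\nabla w\|^2\rangle_i.
$$

The Riesz representation theorem gives a vector field $u=(u^1,\dots,u^k)$, not depending on $a_i$, such that for all these $w$,

$$
\operatorname{Cov}_i(f,w)=\langle u'\nabla w\rangle_i,\qquad\langle\|u\|^2\rangle_i\le(C/D)\operatorname{Var}_i(f).
$$

Take $w=\exp(-\beta1_i\sum_j\ell_i(a_i'\theta^j))$. Then $\langle f\rangle-\langle f\rangle_i=\operatorname{Cov}_i(f,w)/\langle w\rangle_i$, and $|u'\nabla w|\le Cw\sum_j|a_i'u^j|$. Since $\log w$ is $C\sqrt D$-Lipschitz, (F3) and Jensen's inequality give $\langle w^2\rangle_i\le C\langle w\rangle_i^2$. By Cauchy–Schwarz,

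$$
(\langle f\rangle-\langle f\rangle_i)^2\le C\sum_j\langle(a_i'u^j)^2\rangle_i.
$$

By isotropy, the average of the right side over $a_i$ is at most $(C/D)\operatorname{Var}_i(f)$. By (F3), the variances $\operatorname{Var}_i(f)$ sum over the coordinates to at most $Cb^2/D$. This proves the first bound.

Efron–Stein now bounds the variance of $\langle F\rangle$ by $Cb^2/D$. The variance of $F$ given the rows obeys the same bound by (F3). Adding the two proves the second bound. ■

**Lemma IV.2** *Let $\mu=\mathbf E\langle\theta\rangle$. For fixed reals $s_j$, put $\xi=\sum_js_j(\theta^j-\mu)$ and $\sigma^2=\mathbf E\langle\|\xi\|^2\rangle$. Let $a$ be a new independent row of either type. Uniformly over measurable complex functions $\psi$ with $|\psi|\le1$,*

$$
\mathbf E\big[\psi(a)\langle e^{\mathrm ia'\xi}\rangle\big]=e^{-\sigma^2/2}\,\mathbf E\psi(a)+o(1).
$$

*Proof:* Define $\chi(x)=\mathbf E[\psi(a)e^{\mathrm ia'x}]$. Then $|\chi|\le1$, and $\|\nabla\chi\|\le1$ by Bessel's inequality. Moreover,

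$$
\nabla^2\chi(x)+\chi(x)I=-\mathbf E\big[(aa'-I)\psi(a)e^{\mathrm ia'x}\big].
$$

Test the real and imaginary parts against matrices of unit Frobenius norm. By R2, the right side has Frobenius norm at most $2\sqrt{\epsilon_DD}$. The map $W(x)=\nabla\chi(x)+\chi(x)x$ therefore satisfies

$$
\|\nabla W(x)\|_F\le2\sqrt{\epsilon_DD}+\|x\|.
$$

By Lemma IV.1, both $W(r\xi)$ and $\|\xi\|^2$ have variance $o(1)$ under $\mathbf E\langle\cdot\rangle$, uniformly for $r\in[0,1]$. Also $\xi$ has mean zero and bounded second moment. Thus $Y(r)=\mathbf E\langle\chi(r\xi)\rangle$ satisfies

$$
\dot Y(r)=\mathbf E\langle\xi'W(r\xi)\rangle-r\,\mathbf E\langle\chi(r\xi)\|\xi\|^2\rangle=-r\sigma^2Y(r)+o(1).
$$

Integrating from $Y(0)=\mathbf E\psi(a)$ proves the claim. ■

### B. Universality

**Theorem IV.3** *Let $A$ have i.i.d. rows satisfying Assumption R, and let $G$ be a standard Gaussian matrix of the same size. For the value (4), $(V(A)-V(G))/D\to0$ in probability.*

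*Proof:* **Step 1: Reductions.** On $\mathscr E$, the optimality condition reads $\lambda D\theta=-A'u$ with $\|u\|_\infty\le C$. The minimizer therefore lies in a ball of constant radius. The same ball works for the losses $\max(\ell_i,-B)$, for any $B>0$. On this ball the two objectives differ by at most $\sum_i\ell_i(a_i'\theta)^2/B\le CD/B$.

Adding constants and mollifying, we may thus assume smooth nonnegative losses. By R3, we may also replace $V$ by $\min H$. Removing row $i$ lowers $V$ by at most $\ell_i(a_i'\hat\theta_i)$, where the new minimizer $\hat\theta_i$ is bounded and independent of $a_i$. Efron–Stein gives $\operatorname{Var}V\le CD$, so it suffices to compare expectations.

Let $\zeta\sim N(0,I/(\beta\lambda D))$ and

$$
V_\beta=-\beta^{-1}\log\mathbf E_\zeta\exp\Big(-\beta\sum_i1_i\ell_i(a_i'\zeta)\Big).
$$

Strong convexity gives $V_\beta\ge V$. Shifting $\zeta$ by the minimizer and applying Jensen's inequality gives $V_\beta\le V+CD/\sqrt\beta$, with this $C$ independent of $\beta$. It remains to compare $\mathbf EV_\beta$ for fixed $\beta$.

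**Step 2: Adding a row.** Consider any sequence of systems, with a new row $a$ and a loss $\ell$. Pass to a subsequence along which $a'\mu$ converges in law to some $Z$, and

$$
\mathbf E\|\langle\theta\rangle-\mu\|^2\to\sigma_0^2,\qquad\mathbf E\langle\|\theta-\langle\theta\rangle\|^2\rangle\to\sigma_1^2.
$$

Since $a'\mu$ is centered and bounded in $L^2$, we have $\mathbf EZ=0$.

Apply Lemma IV.2 with $\psi(a)=e^{\mathrm isa'\mu}$. For each $k$, the variables $a'\mu$ and $(a'\theta^j)_{j\le k}$ converge jointly in law to $Z$ and $(X+\sigma_1g_j)_{j\le k}$. Here $X=Z+\sigma_0g_0$, and $g_0,g_1,\dots$ are independent standard normals, independent of $Z$.

Put $w=e^{-\beta\ell}$ and $\Lambda(x)=-\beta^{-1}\log\mathbf Ew(x+\sigma_1g_1)$. The function $\Lambda$ is convex, because convolution preserves log-concavity.

The variables $\langle w(a'\theta)\rangle$ and $\langle(\dot\ell w)(a'\theta)\rangle$ are bounded. Their mixed moments are expectations of bounded continuous functions of finitely many $a'\theta^j$. Jointly with $a'\mu$, they therefore converge in law to $e^{-\beta\Lambda(X)}$ and $\dot\Lambda(X)e^{-\beta\Lambda(X)}$. It follows that

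$$
\mathbf E\Big[a'\mu\,\frac{\langle\dot\ell w\rangle}{\langle w\rangle}\Big]\to\mathbf E[Z\dot\Lambda(X)]\ge0, \tag{5}
$$

$$
-\beta^{-1}\mathbf E\log\langle w\rangle\to\mathbf E\Lambda(X). \tag{6}
$$

Both integrands are bounded in $L^2$: the ratio in (5) is bounded, and $0\le-\beta^{-1}\log\langle w\rangle\le\langle\ell(a'\theta)\rangle$. This justifies the limits and shows that a factor $1\{\|a\|^2\le2D\}$ does not change them. The inequality in (5) holds because $Z$ is centered and $\dot\Lambda$ is nondecreasing.

Since the sequence of systems was arbitrary, the left side of (5) is at least $-o(1)$ uniformly over systems.

**Step 3: The mean vanishes.** The identity $\langle\nabla H\rangle=0$ gives

$$
\lambda D\|\mu\|^2=-\sum_i\mathbf E\big[1_i\,a_i'\mu\,\langle\dot\ell_i(a_i'\theta)\rangle\big].
$$

Lemma IV.1 with $F=\theta$ shows that $\mu_i=\mathbf E\langle\theta\rangle_i$ satisfies $\|\mu-\mu_i\|\le C/\sqrt D$. Replace $\mu$ by $\mu_i$ in the $i$th term, at a cost of $o(1)$. That term becomes the quantity in (5) for the system without row $i$. Hence $\lambda D\|\mu\|^2\le o(D)$, and $\|\mu\|\to0$ uniformly over systems.

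**Step 4: Replacing the rows.** We now know that $Z=0$. By (6), adding a row increases $\mathbf EV_\beta$ by $\mathbf E\Lambda(\sigma_0g_0)+o(1)$ along the subsequence, whichever type the row has. Changing the type of one row therefore changes $\mathbf EV_\beta$ by $o(1)$, uniformly over systems. Changing all $K$ rows costs $o(D)$. ■

## V. On SDU's Recovery Threshold

Theorem IV.3 leaves an error of $o(D)$. The next lemma lets us absorb it. The proof combines the resolvent argument of [12] with the small-ball method of [22].

**Lemma V.1** *Let the rows be i.i.d. and satisfy Assumption R. Let $T$ be a fixed set of $m$ rows with $\liminf m/D>1$. There is $c_0>0$ such that w.h.p. $\|\tilde A_Tz\|_1\ge c_0D\|z\|$ for all $z$.*

*Proof:* Choose $\gamma>0$ with $m\ge(1+4\gamma)D$. Fix $S\subseteq T$ with $|S|\ge m-\gamma D$. Split it into $S_1$, of size $\lceil(1+\gamma)D\rceil$, and $S_2$, of size at least $\gamma D$.

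For a small constant $\tau>0$, put $R=(A_{S_1}'A_{S_1}+\tau DI)^{-1}$. Let $R_i$ be the same matrix without row $i$, and let $x_i=a_i'R_ia_i$. The Sherman–Morrison formula and R2 give

$$
\sum_{i\in S_1}\frac{x_i}{1+x_i}\le D,\qquad\mathbf E|x_i-\operatorname{tr}R|\le\frac{\sqrt{\epsilon_D}}\tau+\frac1{\tau D}.
$$

So $\operatorname{tr}R\le2/\gamma$ w.h.p. In that case $A_{S_1}'A_{S_1}$ has at most $4\tau D/\gamma$ eigenvalues below $\tau D$.

Replacing a row changes the number of such eigenvalues by at most one. By McDiarmid, this number is at most $5\tau D/\gamma$ with probability $1-e^{-\Omega(D)}$. By interlacing, the eigenvectors of $\tilde A_{S_1}'\tilde A_{S_1}$ with eigenvalues below $\tau D$ then span a space $E$ of dimension at most $5\tau D/\gamma+1$.

For unit $z$, R1 and Paley–Zygmund give $\mathbf P[|z_0+a'\theta|\ge1/2]\ge c$. As $z$ ranges over $E$, these events form a class of VC dimension $O(\dim E)$. The rows in $S_2$ are independent of $E$. For small $\tau$, the VC inequality therefore gives $\|\tilde A_{S_2}z\|\ge c\sqrt D\|z\|$ on $E$, with probability $1-e^{-\Omega(D)}$.

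On these two events and $\mathscr E$, the orthogonal decomposition $z=z_E+z_\perp$ gives

$$
\|\tilde A_Sz\|\ge\sqrt D\,\max\big(\sqrt\tau\|z_\perp\|,\ c\|z_E\|-C\|z_\perp\|\big)\ge c_1\sqrt D\|z\|.
$$

For a small constant $\eta>0$, a union bound makes this hold w.h.p. for all $S$ obtained by deleting $\lfloor\eta D\rfloor$ rows of $T$. The event $\mathscr E$ is common to all $S$ and does not enter the union.

Given $z$, delete the entries of $\tilde A_Tz$ of largest magnitude. Some remaining entry has magnitude at least $c_1\sqrt{D/m}\,\|z\|$, and hence so does every deleted entry. Summing over the deleted entries proves the claim. ■

Let $t=t_p>0$ be the unique root of $(1-p)t=p\,\mathbf E(g-t)_+$. For strictly convex $\tilde U$, let $r(\tilde U)>0$ be its $L^2(\nu)$ distance from the nonconvex quadratics.

**Theorem V.2** *Suppose Assumption S holds, $p\in(0,1)$ is fixed, and $K/N\to\alpha\in(0,\infty)$ as $n\to\infty$.*

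*(i) If $\alpha p\,\Phi(t_p)>1$, there is $C$ such that the following holds w.h.p. For every convex $\tilde U$ and all gaps, every feasible $U$ that is no worse than $\tilde U$ in (1) satisfies*

$$
\|U-\tilde U\|_\nu\le\frac CK\sum_{i\in T}\Delta_i.
$$

*(ii) If $\alpha p\,\Phi(t_p)<1$, then for each $\delta>0$ there is $c>0$ such that the following holds with probability at least $1-\delta$ for large $n$. For every strictly convex $\tilde U$ and all gaps that are positive off $T$, the function $\tilde U$ is not optimal in (1), and every optimal $U$ satisfies*

$$
\|U-\tilde U\|_\nu\ge c\,\min\Big(r(\tilde U),\ \min_{i\notin T}\Delta_i\Big).
$$

*In particular, in the exact case with $\tilde U$ strictly convex, the probability that (1) returns $\tilde U$ tends to one in case (i) and to zero in case (ii).*

*Proof:* Condition on $T$, with $|T|/K\to p$. For $0\le\eta\le M$, define

$$
\mathscr L(y)=\sum_{i\in T}\big(M(y_i)_+-\eta(y_i)_-\big)-\mathbf e'y=\max_{u\in\mathscr U}u'y.
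$$

Here $\mathscr U$ consists of the vectors with $u_i\in[\eta-1,M-1]$ on $T$ and $u_i=-1$ off $T$.

Let $\omega(x)=\max(x,-t)$. For a standard normal $g$, the definition of $t$ and Gaussian integration by parts give

$$
p\,\mathbf E\omega=(1-p)t,\qquad\mathbf E[g\omega]=\Phi(t),\qquad p\,\mathbf E\omega^2+(1-p)t^2=p\Phi(t). \tag{7}
$$

The last identity follows from the first two and $\omega^2=g\omega-t(\omega-g)$. Below, $g\in\mathbb R^K$ and $h\in\mathbb R^D$ are the vectors in (F4).

**Part (i).** For large $B$, put $\eta=\mathbf E(\omega-B)_+/t>0$ and $M=B/t+\eta+1$. Define $u\in\mathscr U$ by $u_i=\min(\omega(g_i),B)/t+\eta$ on $T$.

By (7) and the law of large numbers, $\mathbf e'u/K\to0$ in probability. As $B$ grows, the limits of $g'u/K$ and $\|u\|^2/K$ approach $p\Phi(t)/t$ and $p\Phi(t)/t^2$. Also $\|h\|^2/K\to1/\alpha<p\Phi(t)$. We can therefore fix $B$ so that $g'u\ge\|u\|\|h\|$ w.h.p.

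Fix $z_0\in[-1,1]$ and $\lambda>0$. Apply (F4) with $\rho=z_0\mathbf e'u+\lambda D\|\theta\|^2/2$, over a ball of constant radius that contains the unconstrained minimizer w.h.p. The vector $u$ just constructed shows that, in probability,

$$
\min_\theta\ \mathscr L(z_0\mathbf e+G\theta)+\frac{\lambda D}2\|\theta\|^2\ge-o(D).
$$

By Theorem IV.3 the same holds with $A$ in place of $G$. The left side is $CD$-Lipschitz in $z_0$. A finite grid for $z_0$ and positive homogeneity then give, w.h.p.,

$$
\mathscr L(\tilde Az)\ge-\lambda D\|z\|\qquad\forall z. \tag{8}
$$

Since $\alpha p>1$, Lemma V.1 applies. Take $\lambda=\eta c_0/2$. Let $z$ be the coefficient vector of $U-\tilde U$, and let $y=\tilde Az$. The hypotheses on $U$ say that $y_i\le\Delta_i$ and $\mathbf e'y\ge0$. By (8),

$$
\eta c_0D\|z\|\le\eta\|y_T\|_1\le(M+\eta)\sum_{i\in T}\Delta_i+\lambda D\|z\|.
$$

This proves (i).

**Part (ii).** We first construct a direction that improves the objective and nearly satisfies the tight constraints. Take $\eta=0$ and $M\ge1$. All constants below are independent of $M$.

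Let $u^\circ_i=\omega(g_i)$ on $T$ and $u^\circ_i=-t$ off $T$. Put $y^\circ=g-u^\circ+\tau\mathbf e_{T^c}$, where $\mathbf e_{T^c}$ is the indicator vector of $T^c$. By (7), $\|u^\circ\|^2/K\to p\Phi(t)<1/\alpha$. For a small constant $\tau>0$, we thus have $\|g-y^\circ\|\le\|h\|$ w.h.p. Also $y^\circ\le0$ on $T$, so $\mathscr L(y^\circ)/K\to-\tau(1-p)$.

At $\theta=-h/\|h\|$, every $u\in\mathscr U$ satisfies

$$
\|\theta\|g'u+\|u\|h'\theta\le u'y^\circ\le\mathscr L(y^\circ).
$$

Set $\lambda=\tau(1-p)\alpha/2$. By (F4) and Theorem IV.3, the minimizer $\hat\theta$ of $\mathscr L(A\theta)+\lambda D\|\theta\|^2/2$ has value at most $-\lambda D$ w.h.p. Put $y=A\hat\theta$. On $\mathscr E$ we have $\mathbf e'y\le CD\|\hat\theta\|$, and hence

$$
\|\hat\theta\|\le C,\qquad\mathbf e'y\ge\lambda D,\qquad\|(y_T)_+\|_1\le CD/M. \tag{9}
$$

Next we bound the large entries of $y$. Let $\hat\theta_i$ be the minimizer without row $i$. Its value is nonpositive, so $\|\hat\theta_i\|\le C$ on $\mathscr E$. For some subgradient $s_i\ge-1$ of the $i$th loss, strong convexity gives

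$$
\lambda D\|\hat\theta-\hat\theta_i\|^2\le-s_i\,a_i'(\hat\theta-\hat\theta_i).
$$

Since $\|a_i\|^2\le2D$, it follows that $y_i\le a_i'\hat\theta_i+2/\lambda$. The vector $\hat\theta_i$ is independent of $a_i$, so R1 gives $\mathbf E[\|y_+\|_4^4\,1\{\mathscr E\}]\le CD$. For large $n$, with probability at least $1-\delta$, we therefore have $\mathscr E$, (9), and $\|y_+\|_4^4\le C_\delta D$. We work on this event.

We now obtain an exactly feasible direction by duality. Let

$$
\Gamma=\max\big\{\mathbf e'\tilde Az:\ \|z\|\le1,\ \tilde Az\le\mathbf e_{T^c}\big\}=\inf_{v\ge0}\big(\|v_{T^c}\|_1+\|\tilde A'(\mathbf e-v)\|\big).
$$

The equality is the minimax theorem, which applies because the unit ball is compact.

Suppose that some $v\ge0$ makes the last expression at most $\epsilon D$, where $\epsilon\le1$. The first column of $\tilde A$ gives $\|v\|_1\le K+D$. Applying (3) to $\mathbf e-v$ gives $\|v\|\le C\sqrt D$. Then

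$$
\begin{aligned}
\lambda D\le\mathbf e'y&=(\mathbf e-v)'A\hat\theta+v'y\\
&\le C\epsilon D+\|v\|\,\|(y_T)_+\|+\|v_{T^c}\|_{4/3}\,\|y_+\|_4\\
&\le C_\delta\big(\epsilon+M^{-1/3}+\epsilon^{1/2}\big)D.
\end{aligned}
$$

The last step uses $\|x\|\le\|x\|_1^{1/3}\|x\|_4^{2/3}$ and $\|x\|_{4/3}\le\|x\|_1^{1/2}\|x\|^{1/2}$. Fixing $M$ large and $\epsilon$ small in terms of $\delta$ makes this impossible. Hence $\Gamma\ge\epsilon D$.

Let $q$ be the quadratic attaining $\Gamma$, and let $\gamma=\min(r(\tilde U),\min_{i\notin T}\Delta_i)$. Then $\tilde U+\gamma q$ is convex and feasible, and it improves on $\tilde U$ by at least $\gamma\epsilon D$. Every optimal $U$ improves by at least as much, so

$$
\gamma\epsilon D\le\sum_i(U-\tilde U)(\phi^i)\le\sqrt K\,\|\tilde A\|\,\|U-\tilde U\|_\nu\le CD\|U-\tilde U\|_\nu.
$$

This proves (ii). ■

Table I evaluates the two counts of tight minima, in units of $N$.

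**TABLE I**

| $p$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|---|
| Threshold under Assumption S | 2 | 1.94 | 1.83 | 1.64 | 1.41 | 1.22 | 1 |
| Lower bound for every fixed design | 2 | 1.90 | 1.75 | 1.50 | 1.25 | 1.10 | 1 |

Two remarks concern the exact case. First, failure to recover $\tilde U$ generically moves the predicted minimizer. Adding an affine function to the data adds it to the solutions of (1). So, for fixed positions, gaps and Hessian, an optimal error $q=U-\tilde U$ remains optimal wherever the true minimizer $\phi^*$ lies. In case (ii), $q$ is nonconstant, being nonpositive on $T$ with positive sum. Hence $\nabla U(\phi^*)=\nabla q(\phi^*)$ can vanish only for $\phi^*$ in a proper affine subspace.

Second, the loss comes from the program and not from a lack of information. Suppose the non-tight gaps have a joint density given the positions and $T$. Almost surely, no quadratic other than $\tilde U$ passes through $N+1$ data points. Exhaustive search then succeeds with $N+1$ tight minima.

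## VI. Applications to Random Convex Hulls

Replacing the sample average in the objective by the population mean leads to a classical question: when does the convex hull of a sample contain the mean? Wendel [23] answered it for symmetric laws in general position. The next result obtains his threshold without symmetry.

**Theorem VI.1** *Let $a_1,\dots,a_m$ be i.i.d. and satisfy Assumption R, with $m/D\to\alpha\in(0,\infty)$. The probability that $0$ is interior to $\operatorname{conv}\{a_i\}$ tends to one if $\alpha>2$ and to zero if $\alpha<2$.*

*Proof:* Let $\alpha>2$. Repeat the derivation of (8) with $z_0=0$, $\mathscr U=[\eta,M]^m$, and $u_i=\min(\max(g_i,\eta),M)$. As $\eta\to0$ and $M\to\infty$, the limits of $g'u/m$ and $\|u\|^2/m$ both approach $1/2$. We can thus fix $\eta>0$ and $M$ so that $g'u\ge\|u\|\|h\|$ w.h.p. For each fixed $\lambda>0$ we obtain, w.h.p.,

$$
M\|(A\theta)_+\|_1-\eta\|(A\theta)_-\|_1\ge-\lambda D\|\theta\|\qquad\forall\theta.
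$$

Take $\lambda<\eta c_0$. By Lemma V.1, no nonzero $\theta$ has $A\theta\le0$, so $0$ is interior.

For $\alpha<2$, we use the theorem of [19]: under any absolutely continuous law, the hull contains $0$ with probability at most $\mathbf P[\mathrm{Bin}(m-1,1/2)\ge D]$. Interior containment is an open condition, so adding vanishing Gaussian noise extends the bound on its probability to every law. The binomial probability tends to zero. ■

By Proposition II.1, the threshold for $m$ random nodes under Assumption S to support a nonnegative cubature rule for $\nu$, exact on all quadratics, is $m\sim n^2$. (The mean almost surely avoids the boundary of the hull, because $\nu$ has a density.)

Theorem VI.1 also applies to every log-concave density, after an affine normalization. Property R1 is Borell's lemma. The Poincaré constant is $O(\sqrt D)$ [24], which gives R2 directly and R3 through exponential concentration. The threshold for capturing the mean is therefore $2D$, compared with the bound of about $3eD$ that follows from [11].

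## VII. Conclusions

When tight minima occur independently among higher ones, the interpolation count $N$ does not suffice for one round of SDU in high dimension. Under Assumption S the correct count is $N/\Phi(t_p)$, and no fixed design improves it beyond $(2-p)N$.

The exact threshold is asymptotic, and we claim no error estimate for it in the six dimensions of rigid docking. We do not know whether some design attains $(2-p)N$ for fixed $p$. The lower bounds leave open what can be gained by choosing positions or weights from the energies already observed.

## References

[1] A. Phillips, J. Rosen, and K. Dill, "Convex global underestimation for molecular structure prediction," in *From Local to Global Optimization*, Kluwer, 2001.

[2] I. Ch. Paschalidis, Y. Shen, P. Vakili, and S. Vajda, "SDU: A semi-definite programming-based underestimation method for stochastic global optimization in protein docking," *IEEE Trans. Automat. Control*, 2007.

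[3] R. F. Marcia, J. C. Mitchell, and S. J. Wright, "Global optimization in protein docking using clustering, underestimation and semidefinite programming," *Optim. Methods Softw.*, 2007.

[4] D. L. Donoho and J. Tanner, "Neighborliness of randomly projected simplices in high dimensions," *Proc. Natl. Acad. Sci. USA*, 2005.

[5] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[6] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, 2018.

[7] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *COLT*, 2022.

[8] A. S. Bandeira and A. Maillard, "Exact threshold for approximate ellipsoid fitting of random points," arXiv:2310.05787.

[9] T. Misiakiewicz and G. G. Wen, "The sharp SAT/UNSAT phase transition in random ellipsoid fitting," arXiv:2608.10184.

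[10] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu, "Sharp phase transition for ellipsoid fitting," arXiv:2608.12415.

[11] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields*, 2023.

[12] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, 2008.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[16] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling," *Constr. Approx.*, 2011.

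[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," *COLT*, 2015.

[19] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete Comput. Geom.*, 2001.

[20] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, 1970.

[21] T. A. Courtade, M. Fathi, and A. Pananjady, "Existence of Stein kernels under a spectral gap, and discrepancy bounds," *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[22] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[23] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, 1962.

[24] Y. T. Lee and S. S. Vempala, "Eldan's stochastic localization and the KLS hyperplane conjecture: An improved lower bound for expansion," *FOCS*, 2017.
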